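# Incentive compatible nonparametric regression with many points per agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dekel, Fischer and Procaccia proved that empirical risk minimization under the absolute loss is group strategyproof over every convex hypothesis class, provided that each agent holds a single point. For agents with several points, their guarantees without payments cover two one-parameter classes. We remove the one-point restriction for every class defined by difference constraints, including the monotone functions on any partial order and the Lipschitz functions on any metric space. If $n$ agents hold at most $m$ arbitrary points each, there is a universally strategyproof mechanism with approximation ratio $m+2$, and a deterministic strategyproof mechanism with ratio $(n-1)m+1$. Both ratios are optimal up to constant factors for large $m$, already on the real line. The upper bounds extend to every loss $|\cdot|^p$ with $p\ge1$.

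*Keywords:* Mechanism design without money; Isotonic regression; Lipschitz regression

## 1. Introduction

When a predictor is trained on data supplied by the people it will serve, the learning algorithm determines whether they have a reason to supply that data honestly. This paper studies how much accuracy must be given up to secure honesty when each source holds several examples and the hypothesis class is rich.

### 1.1. Motivation

Consider a retailer that estimates demand as a function of price from the reports of its stores. Each store operates at a few prices and wants the estimate to be accurate at those prices. The retailer assumes only that demand is monotone, or that it varies at a bounded rate. Either assumption links the predictions at different prices, so a store may gain by distorting one label in order to move the prediction at another.

### 1.2. Setting and goals

We use the model of Dekel, Fischer and Procaccia [1]. Inputs are public, labels are private, and each agent wants a small loss on its own examples. The designer wants a small total loss and cannot use payments.

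The main theorem of [1], their Theorem 4.1, reconciles these goals when every agent holds one point: empirical risk minimization (ERM) under the absolute loss is then group strategyproof over any convex class. They show that this fails for agents with several points, and also for superlinear losses. For several points they give a truthful 3-approximation for constant functions and for homogeneous linear functions of one variable. They ask whether other interesting classes admit truthful, approximately efficient mechanisms [1, Section 7], and they leave other losses open [1, Section 5.2].

### 1.3. Results

We answer both questions positively for *difference classes*, whose members are constrained by bounds on the values $f(x)$ and the differences $f(x)-f(x')$. These classes can be infinite-dimensional. We assume nothing about the position of the inputs or about the labels.

For the absolute loss, with $n$ agents holding at most $m$ examples each, the results are as follows.

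| Mechanisms | Upper bound, every difference class | Lower bound, monotone or Lipschitz functions on $\mathbb R$ |
|---|---|---|
| Randomized | $m+2$ | $\Omega(m)$ |
| Deterministic | $(n-1)m+1$ | $\Omega(nm)$ |

The lower bounds hold for all $n\ge2$ and $m\ge1000$. The randomized mechanism is truthful for every realization of its coins, while the matching lower bound assumes only truthfulness in expectation. For the loss $|\cdot|^p$ the randomized upper bound is $1+(1+m^{1/p})^p$, which equals $m+2\sqrt m+2$ for the squared loss.

### 1.4. Related work

For one point per agent, Perote and Perote-Peña [2] and Chen et al. [3] construct further strategyproof rules for linear regression. Huang et al. [4] show that the optimal deterministic ratio for squared error with $d$ parameters is $d+1$. These results do not cover agents with several points.

For several points, fitting a constant is a facility location problem, whose randomized version is studied in [5,6]. Balkanski and Zhu [7] add advice to the two classes of [1]. We know of no earlier guarantee for monotone or Lipschitz regression when agents hold several arbitrary inputs.

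The closest work concerns classification. Meir, Procaccia and Rosenschein analyze random dictatorship when all agents share their inputs [8]. For unshared inputs they rule out constant ratios and introduce the *Iterative Random Dictator*, whose ratio for threshold classifiers does not grow with the number of agents [9]. Our mechanism is the regression form of that rule, that is, random serial dictatorship. Our contributions are its dimension-free analysis and the matching lower bounds. Lower bounds for classification do not transfer directly, since a regression mechanism may predict values between or outside the labels.

Several proof ideas have precedents. Comparing the two orders in which a pair of agents can be selected is familiar from random greedy algorithms [10,11]. The comparison of minimizers through pointwise maxima and minima follows Topkis [12]. The lower bounds are in the spirit of Hylland's random dictatorship theorem [13] and of the option-set arguments in [14,15]. Those theorems need richer preferences than $m$ labels can express, so we argue directly.

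### 1.5. Structure of the paper

Sections 2 and 3 give the definitions. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2. Preliminaries

A mechanism maps the reports of the agents in $N=\{1,\dots,n\}$ to an outcome. A deterministic mechanism is *strategyproof* if no agent can lower its cost by misreporting, whatever the others report. It is *weakly group strategyproof* if no coalition can lower the cost of all its members. It is *group strategyproof* if no coalition can lower the cost of one member without raising that of another.

A randomized mechanism is *universally strategyproof* if it is a report-independent lottery over strategyproof mechanisms. It is *strategyproof in expectation* if no agent can lower its expected cost by misreporting. The first property implies the second.

A coalition *can obtain* an outcome if some joint report produces it while the other reports are held fixed.

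**Lemma 2.1.** *Let a mechanism be strategyproof in expectation, and let the members of a coalition have the same cost function. Then truthful reporting minimizes this expected cost among all their joint reports.*

**Proof.** Start from any joint report and let the members return to the truth one at a time. No step increases the common expected cost. □

## 3. The model

Let $\mathcal F$ be a class of real functions on an input space $\mathcal X$. The examples are indexed by $V=V_1\uplus\dots\uplus V_n$, where $1\le|V_i|\le m$. Example $v\in V_i$ has a public input $x_v$ and a label $y_v\in\mathbb R$ known only to agent $i$. Inputs may repeat.

A mechanism returns some $f\in\mathcal F$. Only the vector $z=(f(x_v))_{v\in V}$ matters, and we write $K$ for the set of all such vectors. For a fixed $p\ge1$, the cost of agent $i$ and the total cost are
$$
C_i(z)=\sum_{v\in V_i}|z_v-y_v|^p,\qquad C(z)=\sum_{i\in N}C_i(z).
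$$
Up to normalization, these are the empirical risks of [1, Section 5]. A mechanism is *$\alpha$-efficient* if its output satisfies $\mathbb E\,C(z)\le\alpha\,C(z^*)$ for all labels and all $z^*\in K$.

We call $\mathcal F$ a *difference class* if, for every finite list of inputs, $K$ is a nonempty polyhedron defined by inequalities of the forms
$$
z_u-z_v\le c,\qquad z_v\le c,\qquad z_v\ge c .
$$

**Example 3.1.** The following are difference classes.

- *The $\Lambda$-Lipschitz functions on a metric space $(\mathcal X,\rho)$.* The constraints are $z_u-z_v\le\Lambda\rho(x_u,x_v)$. Every solution extends to $\mathcal X$ by McShane's formula $f(x)=\min_v(z_v+\Lambda\rho(x,x_v))$ [16]. This includes Hölder classes of exponent at most 1 and, with $\Lambda=0$, the constants.
- *The nondecreasing functions on a partially ordered set.* The constraints are $z_u\le z_v$ whenever $x_u\preceq x_v$. Every solution extends by $f(x)=\max\{z_v:x_v\preceq x\}$, with the value $\min_v z_v$ if this set is empty.
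- *Either class with its range restricted to a closed interval.* It suffices to truncate the extension.

We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, and use $\vee$ and $\wedge$ for coordinatewise maximum and minimum.

## 4. Upper bounds

### 4.1. The mechanism

The following mechanism, which we call *serial-fit*, serves the agents one at a time.

**Input:** A difference class $\mathcal F$, the reported examples, and an order of the agents.

**Output:** A function in $\mathcal F$.

**Mechanism:**

1. Set $\mathcal F_0=\mathcal F$.
2. For $k=1,\dots,n$, choose a function in $\mathcal F_{k-1}$ that minimizes the reported cost of the $k$th agent. Let $\mathcal F_k$ consist of the functions in $\mathcal F_{k-1}$ that agree with it on that agent's inputs.
3. Return a function in $\mathcal F_n$.

Ties are broken by any fixed rule that does not depend on the order of the later agents. Each minimum exists, because a coercive continuous function is minimized over a nonempty polyhedron. For $p=1$ each step is a linear program.

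**Theorem 4.1.** *Let $\mathcal F$ be a difference class, let $p\ge1$, and let each agent hold at most $m$ examples.*

1. *For every fixed order, serial-fit is weakly group strategyproof. If $p>1$, it is group strategyproof.*
2. *With a uniformly random order, it is $\big(1+(1+m^{1/p})^p\big)$-efficient. For the absolute loss this ratio is $m+2$.*
3. *With any fixed order, it is $\big(1+((n-1)m)^{1/p}\big)^p$-efficient. For the absolute loss this ratio is $(n-1)m+1$.*

The difficulty in part 2 is that one outlying label, once fitted, can displace the predictions of all remaining agents. However, any agent that it would displace would neutralize it by being served first. We make this precise in three lemmas and then prove the theorem.

### 4.2. Feasible values and proposals

Fix a comparator $z^*\in K$, and subtract $z^*_v$ from every prediction $z_v$ and label $y_v$. This preserves the costs and the form of $K$, so we may assume $z^*=0$. Add an index $0$ with $z_0=0$, and for $u,v\in V\cup\{0\}$ put
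$$
c(u,v)=\sup_{z\in K}(z_u-z_v)\in[0,\infty].
$$
Then $c(v,v)=0$, and $c$ satisfies the triangle inequality.

Call a vector $t$ on a set of indices *consistent* if $t_u\le t_v+c(u,v)$ for all its indices with $c(u,v)<\infty$. Consistency is preserved by $\vee$ and $\wedge$, and the zero vector is consistent. Since $\mathcal F$ is a difference class, $K$ is exactly the set of consistent real vectors with $z_0=0$.

At any stage of the mechanism, let $P$ consist of $0$ and the indices whose values have been fixed. For $v\in V$ define
$$
L_v=\max_{u\in P}\big(z_u-c(u,v)\big),\qquad U_v=\min_{u\in P}\big(z_u+c(v,u)\big).
$$
By the triangle inequality, $L\le U$, and both vectors are consistent, possibly with infinite entries. Initially $L\le0\le U$. Afterwards $L$ can only increase and $U$ can only decrease.

The inequality $L\le U$ holds for any consistent assignment on a set containing $0$. Such an assignment can therefore be extended, one index at a time, to a point of $K$. It follows that the vectors *feasible* for a waiting agent $j$ are exactly the consistent $t\in\mathbb R^{V_j}$ with $L\le t\le U$ on $V_j$.

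The *proposal* of a waiting agent is the feasible vector that it would fix if it were served next. We write $t_v$ for the value currently proposed at $v$ by the owner of $v$.

**Lemma 4.2.** *Let $i$ be waiting and $u\in V_i$. Either $t_u=L_u$, or there is $u'\in V_i$ with $t_{u'}\le y_{u'}$ and $t_u=t_{u'}-c(u',u)$.*

**Proof.** Let $T=\{w\in V_i:t_w-t_u=c(w,u)\}$, which contains $u$. If $t_w=L_w$ for some $w\in T$, then $L_u\ge L_w-c(w,u)=t_u$, and the first alternative holds. So if both alternatives fail, then $t_w>L_w$ and $t_w>y_w$ for all $w\in T$.

Lower all coordinates in $T$ by the same small amount. This strictly reduces $C_i$. It can violate feasibility only if $t_{w'}-t_w=c(w',w)$ for some $w\in T$ and $w'\in V_i\setminus T$. In that case
$$
t_{w'}-t_u=c(w',w)+c(w,u)\ge c(w',u),
$$
and consistency gives $w'\in T$, which is false. Hence the lowered vector is feasible, contradicting the optimality of the proposal. □

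### 4.3. Bounding the displacement

We first account for upward displacement. The *envelope* $h$ of a waiting agent is the coordinatewise maximum of $0$ and all its proposals so far, including the current one. It is consistent and nonnegative. It is frozen when the agent is served, so the final prediction satisfies $z_v\le h_v$.

Each example also has a counter $A_v$, initially zero. Suppose that an agent is served and $L$ becomes $L'$. For every example $v$ of an agent that is still waiting, set
$$
g_v=\max(h_v,L'_v)
$$
and increase $A_v$ by $g_v^p-h_v^p$. The new proposal $t'$ satisfies $t'\ge L'$, so the new envelope is $h'=h\vee t'=g\vee t'$. In particular, $A_v\le h_v^p$ at every stage. Let $a_v$ be the final value of $A_v^{1/p}$.

**Lemma 4.3.** *For a uniformly random order, $\mathbb E\sum_v a_v^p\le m\sum_v(y_v^+)^p$.*

**Proof.** Define
$$
\Phi_i=\sum_{u\in V_i}\big(\min(y_u,U_u)^+\big)^p,\qquad \Phi=\sum_{i\in N}\Phi_i .
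$$
Every term is nonnegative and nonincreasing over time, and initially $\Phi\le\sum_v(y_v^+)^p$.

Fix a stage and two distinct waiting agents $i$ and $j$. Let $D_{ij}$ be the total increase of the counters of $j$ if $i$ is served next. Let $\Gamma_{ij}$ be the decrease of $\Phi_i$ if $j$ is served next. We claim that
$$
D_{ij}\le m\,\Gamma_{ij}. \tag{1}
$$

Suppose that serving $i$ gives $g_v>h_v$ for some $v\in V_j$. Since $h_v\ge t_v\ge L_v$, there is $u\in V_i$ with
$$
g_v=L'_v=t_u-c(u,v)>L_v .
$$
As $L_u-c(u,v)\le L_v$, we have $t_u\ne L_u$. Take $u'$ from Lemma 4.2. By the triangle inequality,
$$
L'_v\ge t_{u'}-c(u',v)\ge t_u-c(u,v)=L'_v .
$$
We may therefore replace $u$ by $u'$ and assume $t_u\le y_u$.

At the present stage, $\min(y_u,U_u)\ge t_u=g_v+c(u,v)$. If $j$ is served instead of $i$, then $U_u$ falls to at most $t_v+c(u,v)\le h_v+c(u,v)$. Since $h_v$ and $c(u,v)$ are nonnegative, convexity gives
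$$
\Gamma_{ij}\ge\big(g_v+c(u,v)\big)^p-\big(h_v+c(u,v)\big)^p\ge g_v^p-h_v^p .
$$
Summing over the at most $m$ examples of $j$ proves (1).

If $r$ agents are waiting, each is served next with probability $1/r$. Conditional on the history, the expected increase of $\sum_vA_v$ is $\frac1r\sum_{i\ne j}D_{ij}$, and the expected decrease of $\Phi$ is at least $\frac1r\sum_{i\ne j}\Gamma_{ij}$. Apply (1) and sum over the stages. □

The counters record only the growth of an envelope that other agents force directly. The next lemma shows that this is enough to control the loss.

**Lemma 4.4.** *For every order, the output $z$ satisfies*
$$
\sum_{v:\,z_v>0}\big(|z_v-y_v|^p-|y_v|^p\big)\le\sum_v(a_v+y_v^-)^p+\sum_v(y_v^+)^p-\sum_v(y_v^-)^p .
$$

**Proof.** Fix an agent $j$. Because its cost is a sum over coordinates,
$$
C_j(s\vee s')+C_j(s\wedge s')=C_j(s)+C_j(s') \tag{2}
$$
for all vectors $s,s'$. If $t$ is the first proposal of $j$, then $t\wedge0$ is feasible, so $C_j(t)\le C_j(t\wedge0)$. By (2), the first envelope satisfies $C_j(t\vee0)\le C_j(0)$.

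Now consider an update from $h$ to $h'=g\vee t'$. The vector $g\wedge t'$ is consistent and lies between $L'$ and $t'$, so it is feasible at the new stage. Hence $C_j(t')\le C_j(g\wedge t')$, and (2) gives $C_j(h')\le C_j(g)$.

To compare $g$ with $h$, let $G_v(A)=(A^{1/p}+y_v^-)^p$. This function is concave on $[0,\infty)$, since its derivative $(1+y_v^-A^{-1/p})^{p-1}$ is nonincreasing. With $A_v$ denoting the counter before the update,
$$
\begin{aligned}
|g_v-y_v|^p-|h_v-y_v|^p&\le(g_v+y_v^-)^p-(h_v+y_v^-)^p\\
&=G_v(g_v^p)-G_v(h_v^p)\\
&\le G_v(A_v+g_v^p-h_v^p)-G_v(A_v).
\end{aligned}
$$
The first line uses the convexity of $|\cdot|^p$ and $-y_v\le y_v^-$. The last uses concavity and $A_v\le h_v^p$.

These bounds telescope over the updates. Summing over all agents, the final envelopes satisfy
$$
\sum_v|h_v-y_v|^p\le\sum_v|y_v|^p+\sum_v\big((a_v+y_v^-)^p-(y_v^-)^p\big)=\sum_v(y_v^+)^p+\sum_v(a_v+y_v^-)^p. \tag{3}
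$$

Finally, $|h_v-y_v|^p-(y_v^-)^p\ge0$ for every $v$, because $h_v\ge0$. If $z_v>0$, then $z_v\in[0,h_v]$, so $|z_v-y_v|\le\max(|y_v|,|h_v-y_v|)$. Therefore
$$
|z_v-y_v|^p-|y_v|^p\le|h_v-y_v|^p-(y_v^-)^p .
$$
Sum these inequalities, add the remaining nonnegative terms on the right, and apply (3). □

**Proof of Theorem 4.1.** *Part 1.* Suppose that the first member of a deviating coalition is in position $k$. The class $\mathcal F_{k-1}$ is unaffected by the deviation and contains the output. Truthful reporting already gives this member its minimum cost over $\mathcal F_{k-1}$, so it cannot gain.

If $p>1$, strict convexity makes its optimal vector of predictions unique. If this member does not lose, then $\mathcal F_k$ is unaffected as well. By induction along the order, a deviation that hurts no member changes no prediction.

*Part 2.* Negating all labels and predictions turns a run of serial-fit into a run on another difference class, with the negated tie-breaking rule. Lemmas 4.3 and 4.4 thus have mirror images. These provide $\bar a_v\ge0$ with $\mathbb E\sum_v\bar a_v^p\le m\sum_v(y_v^-)^p$, and they bound the terms with $z_v<0$. Adding the two versions of Lemma 4.4 gives
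$$
C(z)-C(0)\le\sum_v(a_v+y_v^-)^p+\sum_v(\bar a_v+y_v^+)^p .
$$
We have $\mathbb E\sum_v(a_v^p+\bar a_v^p)\le m\,C(0)$ and $\sum_v\big((y_v^-)^p+(y_v^+)^p\big)=C(0)$. By Minkowski's inequality, the expectation of the right side is at most $(m^{1/p}+1)^p\,C(0)$.

*Part 3.* Let $Y=\max_v|y_v|\le C(0)^{1/p}$. Lemma 4.2 gives $t_u\le\max(L_u,Y)$. By induction, $L\le Y$ at every stage, and symmetrically $U\ge-Y$.

When agent $j$ is served, the vector $b=(0\vee L)\wedge U$ on $V_j$ is feasible, so $C_j(z)\le C_j(b)$. Its entries have absolute value at most $Y$, and they vanish for the first agent. Concatenating these vectors over the agents gives
$$
C(z)^{1/p}\le\|b-y\|_p\le\big((n-1)m\big)^{1/p}Y+C(0)^{1/p}. \qquad\square
$$

**Example 4.5.** Let $\mathcal F$ be the nondecreasing functions on $\mathbb R$. Agent 1 holds the example $(0,1)$, and every other agent holds $m$ copies of $(1,0)$. The zero function has cost 1. Serial-fit has cost $(n-1)m$ if agent 1 comes first, and cost 1 otherwise. Its ratio under a random order is thus at least $(1-1/n)(m+1)$. For $p=1$, the analysis in part 2 is therefore tight up to an additive 1 as $n\to\infty$.

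## 5. Lower bounds

Example 4.5 concerns one mechanism. We now show that no truthful mechanism does better by more than a constant factor. Throughout this section $p=1$.

**Theorem 5.1.** *Let $\mathcal F$ be the class of nondecreasing functions on $\mathbb R$ or the class of 1-Lipschitz functions on $\mathbb R$. For all $n\ge2$ and $m\ge1000$ there are inputs, at most $m$ per agent, on which the following hold.*

1. *Every $\alpha$-efficient mechanism that is strategyproof in expectation has $\alpha\ge m/10^8$.*
2. *Every deterministic $\alpha$-efficient strategyproof mechanism has $\alpha\ge nm/4000$.*

Both parts use the same inputs. There are five *sites* $s=1,\dots,5$, located at $x=2s$. For monotone functions let $z_s=f(2s)$. For Lipschitz functions let $z_s=f(2s)+2s$ and shift the labels in the same way, so that the constraints become $0\le z_{s+1}-z_s\le4$. We will use only the following property of the resulting set $K\subseteq\mathbb R^5$:

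> $K$ is closed and convex, consists of nondecreasing vectors, and contains all nondecreasing vectors in $[-2,2]^5$.

Put $\lambda=100$ and $M=\lfloor(m-200)/8\rfloor$, so that $M\ge\lambda$ and $M\ge m/11$. Split the agents into groups $N_1$ and $N_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. An agent in $N_k$ has $2w^k_s$ examples at site $s$, where
$$
w^1=(M,\lambda,M,M,M),\qquad w^2=(M,M,M,\lambda,M).
$$
Every agent has $8M+2\lambda\le m$ examples. We call site 2 the *light site* of agents in $N_1$, and site 4 the light site of agents in $N_2$.

All costs are divided by two from now on. We write $e^s$ for the step vector that is 0 before site $s$ and 1 from site $s$ onward.

### 5.1. Randomized mechanisms

**Proposition 5.2.** *On these inputs, every $\alpha$-efficient mechanism that is strategyproof in expectation has $\alpha>M/(6\lambda^3)$.*

**Proof.** All members of a group will have the same labels, so by Lemma 2.1 we may treat each group as one agent.

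A *type* of group $k$ consists of a step vector $e$, called its *target*, and integer *margins* $1\le d_s\le w^k_s$. At site $s$, each member has $w^k_s+d_s$ labels equal to $e_s$ and $w^k_s-d_s$ labels equal to $1-e_s$.

For a random output $z$, let $\pi_s$ be the expectation of $z_s$ truncated to $[0,1]$, and put
$$
\beta_s=\mathbb E\,\mathrm{dist}(z_s,[0,1]),\qquad B_k=\sum_sw^k_s\beta_s .
$$
These quantities are finite by efficiency. Up to an additive constant, which vanishes when $d=w^k$, the expected cost of a member is its *regret*
$$
\sum_sd_s|\pi_s-e_s|+B_k .
$$

If both groups have target $e$, the output is $e$ almost surely. For the margins $w^1,w^2$ this follows from efficiency, since $e$ has cost zero. The groups can then change their margins in turn, because each can secure regret zero by its previous report. Consequently, a group can always *concede*, that is, obtain the other group's target.

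Write
$$
q=1-\pi_2,\qquad \nu_k=B_k+\sum_{s\ne2}w^k_s|\pi_s-e^2_s| .
$$
Monotonicity gives $\pi_1\le\dots\le\pi_5$, $\beta_2\le\beta_1+\beta_3$ and $\beta_4\le\beta_3+\beta_5$. It follows that
$$
B_1\le2B_2,\quad B_2\le2B_1,\quad \nu_1\le2\nu_2,\quad \nu_2\le2\nu_1 . \tag{4}
$$

We use six types, where the subscript indicates the group.

| Type | Target | Margins |
|---|---|---|
| $P_1$ | $e^3$ | $w^1$ |
| $S_1$ | $e^3$ | $(1,\lambda,1,1,1)$ |
| $T_1$ | $e^5$ | $(1,1,1,1,1)$ |
| $P_2$ | $e^2$ | $w^2$ |
| $R_2$ | $e^2$ | $(M,1,M,\lambda,M)$ |
| $T_2$ | $e^2$ | $(1,1,1,1,1)$ |

The regret of $P_1$ is $\lambda(1-q)+\nu_1$, and that of $R_2$ is $q+\nu_2$.

Suppose that $\alpha\le M/(6\lambda^3)$, and put $\delta=2\alpha\lambda/M\le1/(3\lambda^2)$. In each step below, the quantities refer to the output at the stated profile.

*Step 1: $(P_1,P_2)$.* The vector $e^2$ has total cost $|N_1|\lambda$, while the output has expected cost at least $|N_2|Mq$. The group sizes differ by a factor of at most two, so $q\le\delta$. Group 1 can concede at regret $\lambda$, so $\nu_1\le\lambda q$. By (4), $\nu_2\le2\lambda\delta$.

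*Step 2: $(P_1,R_2)$.* Group 2 can report $P_2$, so $q+\nu_2\le\delta+2\lambda\delta\le3\lambda\delta$. The regret of $P_1$ is therefore at least $\lambda-3\lambda^2\delta\ge\lambda-1$.

*Step 3: $(S_1,R_2)$.* Group 2 can concede at regret 1, so $\nu_2\le1$ and $\nu_1\le2$. Type $P_1$ does not gain by reporting $S_1$, so Step 2 gives $\lambda(1-q)+\nu_1\ge\lambda-1$. The regret of $S_1$ is therefore at least $\lambda(1-q)\ge\lambda-3$.

*Step 4: $(T_1,R_2)$.* Let $\eta=\pi_1+(1-\pi_5)+B_1$. Group 1 can concede at regret 3, so
$$
\eta\le3-\pi_2-\pi_3-\pi_4\le3q .
$$
The regret that $S_1$ would have for this output is
$$
\lambda(1-q)+\eta+(1-\pi_3)+(1-\pi_4)\le\lambda-(\lambda-5)q .
$$
By Step 3 and strategyproofness, this is at least $\lambda-3$. Hence $q\le3/95$. By (4), the regret that $T_2$ would have for this output is at most $2\eta+3q\le9q<1/2$.

*Step 5: $(T_1,T_2)$.* Group 2 can report $R_2$, so its regret is below $1/2$. In particular, $\pi_3>1/2$.

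The reflection $z\mapsto(1-z_5,\dots,1-z_1)$ exchanges the roles of the groups and exchanges $T_1$ with $T_2$. The argument used only that outputs are nondecreasing, that step vectors are feasible, and that the group sizes differ by a factor of at most two. The reflection preserves these properties. The same argument therefore gives $\pi_3<1/2$ at $(T_1,T_2)$, a contradiction. □

### 5.2. Deterministic mechanisms

**Proposition 5.3.** *On these inputs, every deterministic $\alpha$-efficient strategyproof mechanism has $\alpha\ge\lfloor n/2\rfloor M/(\lambda+2)$.*

For the rest of this subsection, suppose that some mechanism violates this bound. We first pass to a convenient family of costs and then prove three lemmas.

A *type* of an agent in $N_k$ is now a pair $(d,a)$, with $a\in\mathbb R^5$ and integers $1\le d_s\le w^k_s$. Its cost is $\sum_sd_s|z_s-a_s|$. The type is *pure* if $d=w^k$.

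For $R\in\mathbb N$, represent this type at site $s$ by $2d_s$ labels equal to $a_s$, together with $w^k_s-d_s$ labels at each of $R$ and $-R$. After subtracting a constant, the cost of these labels equals the cost of the type on $[-R,R]^5$, and is at least as large elsewhere.

For a profile $\theta$ of types, let $z^R(\theta)$ be the output on these labels. This sequence is bounded in $R$. Indeed, it is constant for a pure profile. If it is bounded for $\theta$, and $\theta'$ differs in the type of one agent, then for large $R$ strategyproofness confines $z^R(\theta')$ to a fixed bounded sublevel set of that agent's new cost.

Define the *outcome* at $\theta$ as the limit of $z^R(\theta)$ along a fixed free ultrafilter on $\mathbb N$. It lies in $K$. The incentive inequalities pass to the limit, so this defines a strategyproof mechanism on types. It agrees with the original mechanism on pure profiles and is $\alpha$-efficient there.

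A type has *peak* $t$ if $t$ is the unique minimizer of its cost over $K$. In particular, $(d,t)$ has peak $t$ whenever $t\in K$. We use two facts.

- **(F1)** If the outcome is $t$ and an agent changes to a type with peak $t$, the outcome remains $t$. This holds because the agent can still obtain $t$.
- **(F2)** If all agents have peak $t$, the outcome is $t$. For the pure types $(w^k,t)$ this follows from efficiency, and the general case follows from (F1).

**Lemma 5.4.** *Let $t,a\in K$ differ only at site $s$, with $|t_s-a_s|=\varepsilon>0$. Let $d$ be available to all agents, with $d_s=1$. Suppose that the outcome is $t$ when a nonempty coalition $Q$ has type $(d,a)$ and all other agents have type $(d,t)$. Then every $z$ that $Q$ can obtain against these agents satisfies*
$$
\lambda|z_s-a_s|+\sum_{r\ne s}|z_r-a_r|\ge\lambda\varepsilon/2 .
$$

**Proof.** By (F2), $Q\ne N$. The left side is the cost of a type with peak $a$ that is available to all agents. By Lemma 2.1, it suffices to consider the outcome $z$ when all of $Q$ has this type.

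Let $\nu=\sum_{r\ne s}d_r|z_r-t_r|$. The other agents can obtain $a$ by (F2), so Lemma 2.1 gives $\nu+|z_s-t_s|\le\varepsilon$. Hence $\nu\le|z_s-a_s|$. Lemma 2.1 applied to $Q$ with type $(d,a)$ gives $\nu+|z_s-a_s|\ge\varepsilon$. Together these yield $|z_s-a_s|\ge\varepsilon/2$. □

The next lemma limits the influence of an agent at its light site. It is the only place where the size of $\alpha$ matters.

**Lemma 5.5.** *Let agent $i$ have light site $u$, let $0<\tau\le2$, and put $t=\tau e^u$ and $g=(M,1,M,1,M)$. If all other agents have type $(g,t)$, then every $z$ that $i$ can obtain satisfies*
$$
\lambda|z_u|+\sum_{r\ne u}|z_r-t_r|\ge\lambda\tau/2 .
$$

**Proof.** Let $a=\tau e^{u+1}$. Give agent $i$ the type $(g,a)$ and the others their pure types $(w^k,t)$, and let $z$ be the outcome. Put
$$
\Delta=|z_u-\tau|,\qquad \nu=M\sum_{r\in\{1,3,5\}}|z_r-t_r| .
$$
Agent $i$ can obtain $t$, so $\nu+|z_u|\le\tau$, and hence $\nu\le\Delta$.

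The remaining site is $u'=6-u$. The vector $t$ is constant on $\{u'-1,u',u'+1\}$ and $z$ is nondecreasing, so $M|z_{u'}-t_{u'}|\le\nu$.

Change $i$ to the pure type with label vector $z$. By (F1) the outcome is still $z$. At this pure profile, $t$ has total cost at most $\lambda\Delta+2\nu\le(\lambda+2)\Delta$. The outcome $z$ costs the group not containing $i$ at least $\lfloor n/2\rfloor M\Delta$. Our assumption on $\alpha$ forces $\Delta=0$. Then $\nu=0$ and $z=t$.

Return to the profile in which $i$ has type $(g,a)$. By (F1), the outcome remains $t$ when the others change to $(g,t)$. Now apply Lemma 5.4 with $Q=\{i\}$. □

Call a coalition *decisive* if the outcome is $0$ whenever all its members have peak $0$, whatever the types of the others.

**Lemma 5.6.** *If $i\notin D$ and $D\cup\{i\}$ is decisive, then $D$ is decisive.*

**Proof.** Let $Q=N\setminus D$, fix $0<\varepsilon\le1$, and put $\sigma(z)=\sum_{s\le4}|z_s-3\varepsilon|$. Consider the types with costs
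$$
\begin{aligned}
X(z)&=\sigma(z)+|z_5-3\varepsilon|,\\
Y(z)&=\sigma(z)+5|z_5|,\\
Z(z)&=\lambda\sum_{s\le4}|z_s|+|z_5-\varepsilon| .
\end{aligned}
$$
Type $Y$ has peak $0$, because on $K$ we have $\sigma(z)\ge12\varepsilon-\sum_{s\le4}z_s\ge12\varepsilon-4z_5$, where the last inequality is strict unless $z$ is constant. We also have
$$
Z(z)\le Z(0)\quad\Longrightarrow\quad\lambda\sum_{s\le4}|z_s|\le z_5\le2\varepsilon. \tag{5}
$$

*Step 1: The outcome is $0$ when $D$ has type $Y$, agent $i$ has type $Z$, and the rest have type $X$.*

Let $y$ be the outcome. Since $D\cup\{i\}$ is decisive, agent $i$ can obtain $0$, so $y$ satisfies the conclusion of (5). Suppose that $y\ne0$. Then $\tau=y_5$ lies in $(0,2\varepsilon]$.

Change $i$ to the type $((\lambda,1,1,1,\lambda),y)$. By (F1) the outcome is unchanged. Then change all other agents, one at a time, to the type with cost
$$
T(z)=\sigma(z)+6|z_5-\tau| .
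$$
Each change preserves both $z_5=\tau$ and the value of $\sigma$. To see this, let $\Delta\sigma$ and $\Delta z_5$ be the changes in these two quantities. Strategyproofness for the old type gives $\Delta\sigma+5|\Delta z_5|\ge0$, and for the new type it gives $\Delta\sigma+6|\Delta z_5|\le0$. Both changes therefore vanish. At the end, the agents other than $i$ have the common cost
$$
\sigma(y)\ge12\varepsilon-0.01\tau. \tag{6}
$$

Suppose that these agents jointly report the type $(g,t)$ of Lemma 5.5, where $t=\tau e^u$ and $u$ is the light site of $i$. Let $z$ be the resulting outcome. Agent $i$ can obtain $t$, which by (5) costs it at most
$$
\lambda|y_1|+3\tau+|y_2|+|y_3|+|y_4|\le4\tau .
$$
Hence $|z_1-y_1|\le0.04\tau$ and $|z_5-\tau|\le0.04\tau$. By monotonicity, all coordinates of $z$ lie in $[-0.05\tau,\,1.04\tau]$. In particular, they are below $3\varepsilon$, and $|z_r-t_r|\le2\tau$ for every $r$.

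Lemma 5.5 now gives $|z_u|\ge0.5\tau-0.08\tau$, and so $z_u\ge0.42\tau$. Thus
$$
T(z)\le12\varepsilon-0.42\tau+3(0.05\tau)+6(0.04\tau)=12\varepsilon-0.03\tau .
$$
Together with (6), this contradicts Lemma 2.1. Hence $y=0$.

*Step 2: If all members of $D$ have peak $0$, then $Q$ cannot obtain any $z$ with $0<\|z\|_\infty\le1/2$.*

Starting from the profile of Step 1, change the agents of type $X$ to type $Z$, one at a time. By (5), every $z\ne0$ with $Z(z)\le Z(0)$ satisfies
$$
X(z)-X(0)=-\sum_sz_s<0 .
$$
Strategyproofness for the two types therefore keeps the outcome at $0$. All of $Q$ now has type $Z$, whose peak is $\varepsilon e^5$. By (F2), it follows that $D\ne\emptyset$.

Let $d=(\lambda,\lambda,\lambda,\lambda,1)$, so that $Z=(d,\varepsilon e^5)$. By (F1), we may change $D$ to type $(d,0)$ without changing the outcome. Lemma 5.4 then applies. Since $\varepsilon\in(0,1]$ was arbitrary and the type $(d,0)$ does not depend on it, we may take $\varepsilon=z_5$. Thus every $z$ with $0<z_5\le1$ that $Q$ can obtain against $(d,0)$ satisfies
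$$
\sum_{s\le4}|z_s|\ge50z_5. \tag{7}
$$

For $0<\gamma\le1/2$, give $Q$ the type with cost
$$
W(z)=\sum_{s\le4}|z_s|+5|z_5-\gamma| .
$$
Since $Q$ can obtain $0$, the outcome satisfies $W(z)\le5\gamma$. This implies $\sum_{s\le4}|z_s|\le5z_5$ and $z_5\le1$. By (7), the outcome is $0$.

By (F1), the outcome remains $0$ when the members of $D$ change to arbitrary types with peak $0$. Against these types, $Q$ cannot obtain a vector with $z_5=\|z\|_\infty=\gamma$. Such a vector would have $W(z)\le4\gamma<W(0)$, contrary to Lemma 2.1.

The reflection $z\mapsto(-z_5,\dots,-z_1)$ preserves the stated property of $K$ and exchanges the two groups, each of which has at least $\lfloor n/2\rfloor$ members. The same argument therefore excludes $-z_1=\|z\|_\infty=\gamma$. Since $\|z\|_\infty=\max(z_5,-z_1)$ on $K$, Step 2 follows.

*Step 3: $D$ is decisive.*

Give $D$ the type with cost $\|z\|_1$. Suppose that $Q$ can obtain some nonzero vector, and let $r$ be the infimum of the $\ell_1$ norms of all such vectors. By Step 2, $r>0$. Choose an obtainable $z^\circ\ne0$ with $\|z^\circ\|_1<4r/3$. By convexity, $a=\frac34z^\circ$ belongs to $K$.

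Give $Q$ the type with cost $\|z-a\|_1$, and let $z$ be the outcome. This type strictly prefers $z^\circ$ to $0$, so $z\ne0$ by Lemma 2.1. On the other hand, $D$ can obtain $a$ by (F2), so $\|z\|_1\le\|a\|_1<r$. This contradicts the definition of $r$.

The outcome is therefore $0$ for every report of $Q$. By (F1), the same holds for all types of $D$ with peak $0$. □

**Proof of Proposition 5.3.** By (F2), $N$ is decisive. Applying Lemma 5.6 repeatedly shows that the empty coalition is decisive, so the outcome is always $0$. This contradicts (F2) with $t=e^5$. □

**Proof of Theorem 5.1.** Substitute $\lambda=100$, $M\ge m/11$ and $\lfloor n/2\rfloor\ge n/3$ in Propositions 5.2 and 5.3. □

## 6. Discussion

With one point per agent and the absolute loss, truthfulness costs nothing [1]. For monotone and Lipschitz regression with up to $m$ points per agent and $m$ large, the optimal ratio is $\Theta(m)$ with randomization and $\Theta(nm)$ without. The dimension of the class does not affect these orders: the upper bounds hold on every partial order and metric space, and five distinct inputs suffice for the lower bounds.

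Our results have some limits. For constant functions, the ratio 3 of [1] is better than our general bound. For $p=1$, our guarantee against coalitions is the weak one. Linear functions of several variables do not form a difference class, so we do not address Conjecture 5.7 of [1].

Three questions remain. The first is the leading constant in the optimal randomized ratio, since we have not optimized the constants in Theorem 5.1. The second is whether linear growth in $m$ is necessary for $p>1$. The third is which assumptions on the overlap of the agents' inputs permit a ratio independent of $m$, as would be needed when each agent's sample grows without bound.
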